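# Short Proofs of the Price of Geometry for Private Distance-Sensitive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-sensitive filter accepts queries within distance $r$ of a stored set and rejects those beyond $cr$, erring with probability at most $\alpha$ on each. Cesaretti determined how much privacy loss such a filter needs, beyond the baseline $\ln(1/\alpha)$, on a large $d$-dimensional discrete torus with $\alpha$ small and $\delta\le\frac14$. The excess is $\Theta_c(d)$ in $\ell_\infty$ for $c<3$ and integer $r$. It is $\Theta_c(\min(d,\ln(1/\alpha)))$ in $\ell_2$ for large $r$. The lower bounds cover every mechanism, and the upper bounds concern sets of size at most one.

We give short proofs of both theorems, with the same or better constants. The $\ell_\infty$ lower bound becomes a packing argument that queries only the coordinate axes. In $\ell_2$, an encoding argument replaces the theorems of Kleitman and Harper, and Han's inequality replaces the spectral method. One mechanism gives all the upper bounds.

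**Keywords and phrases** differential privacy, distance-sensitive filters, packing arguments, reconstruction, Han's inequality

## 1 Introduction

A *distance-sensitive filter* [16, 11] is a summary of a set $S$ that can tell whether a query is close to $S$. Call a query *near* if it is within distance $r$ of $S$, and *far* if its distance exceeds $cr$. Each near query should be accepted, and each far query rejected, with probability at least $1-\alpha$.

**Motivation.** Anyone holding the filter can probe it to learn about $S$. When the records are confidential, it is natural to require that the filter be differentially private (DP), and to ask how small its privacy loss $\varepsilon$ can be.

**Background.** Exact membership already needs $\varepsilon\approx\ln\frac1\alpha$ [20]. Cesaretti introduced private distance-sensitive filters [5] and conjectured that in $\ell_\infty^d$ they need $\Omega(d)$ more [4]. In [6] he proved this for $c<3$ and small $\alpha$, and showed that in $\ell_2^d$ the additional cost levels off at order $\ln\frac1\alpha$.

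**The question.** Let $\varepsilon^*$ be the optimal privacy loss for sets of size at most one on $\mathbb Z_N^d$. Following [6], the *geometric cost* is
$$\Gamma=\varepsilon^*-\ln\frac1\alpha .$$
The obstacle to bounding $\Gamma$ from below is *dust*: an output may answer an $\alpha$ fraction of all queries wrongly. The proofs in [6] overcome it with a robust inequality for overlapping boxes, extremal set theory and a heat semigroup. We show that none of these is needed.

### 1.1 Our results

Write $s=\lfloor cr\rfloor-r+1$ and $D_\alpha=\min(d,\lfloor\log_2\frac1{4\alpha}\rfloor)$. With $\mathrm h$ the binary entropy in nats, let
$$g_2(c)=\max_{0\le\xi\le1/(c^2+1)}\Big[\mathrm h\big(\tfrac{(c^2+1)\xi}{2}\big)-\mathrm h\big(\tfrac{(c^2-1)\xi}{2}\big)\Big]\in(0,\ln2].$$
Both statements below assume $\delta\le\frac14$ and $N$ large. Their formal versions, Theorems 7 and 13, imply the two main theorems of [6] (Theorems 14 and 26 there).

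▶ **Theorem 1** ($\ell_\infty$; informal). *Let $1<c<3$, let $r\ge1$ be an integer, and let $\alpha\le\frac18$. For every integer $1\le L\le 2r/s$,*
$$d\Big(\ln(L+1)-5L\alpha\ln\frac1\alpha\Big)-1\ \le\ \Gamma\ \le\ d\ln\Big(1+\frac{2r}s\Big).$$
*In particular, $\Gamma=\Theta_c(d)$ for $\alpha\le\frac1{40}$ and large $d$.*

▶ **Theorem 2** ($\ell_2$; informal). *Let $c>1$ and $\alpha\le\frac1{100}$. For $r$ large enough,*
$$g_2(c)D_\alpha-O_c(\log D_\alpha)-1\ \le\ \Gamma\ \le\ \min\Big\{d\ln\frac{c+1}{c-1},\ \frac{4c}{(c-1)^2}\ln\frac4\alpha+\ln\frac43\Big\},$$
*so $\Gamma=\Theta_c(\min(d,\ln\frac1\alpha))$ when $D_\alpha$ is large. If $\min(d,r^2)\gg\ln\frac1\alpha$, then also $\Gamma\ge\big(\frac2{c^2-1}-o(1)\big)\ln\frac1\alpha-O_c(1)$.*

The last bound has coefficient $\min(1,\frac2{c^2-1})$ in [6], so it is improved here for $c<\sqrt3$. Table 1 compares the proofs.

**Table 1** What each bound rests on.

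| Bound | In [6] | Here |
|---|---|---|
| $\ell_\infty$, lower | admissible boxes, conflict counting, Fano's inequality, charging, Jensen's inequality | Markov's inequality and the size of a Hamming ball |
| $\ell_2$, lower, $g_2(c)D_\alpha$ | Kleitman, Harper, normalized matching, log-concavity | one coupling and one injection |
| $\ell_2$, lower, large $d$ | spectral inequality, concentration for a lattice walk | Han's and Hoeffding's inequalities |
| upper | three mechanisms, spherical cap estimate | one mechanism, one quadratic identity |

### 1.2 Techniques

**$\ell_\infty$: read the input off the axes.** We fix the query $0$ and consider $(L+1)^d$ inputs near it. Each coordinate of the input can be read from $L$ queries on the corresponding axis. Dust spoils only an $O(L\alpha)$ fraction of the coordinates, so one output is consistent with few inputs. On the empty input, moreover, $0$ is accepted with probability at most $\alpha$. These two savings multiply.

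**$\ell_2$: predict, or erase.** On a small Hamming cube, the inputs consistent with an output form a set of small diameter. Their bits are therefore predictable, and this lets us recover an input from an accepted point and a short hint. In high dimension we instead erase some coordinates of the input. The result is a near query, about which the output carries roughly $\ln\frac1\alpha$ nats. Han's inequality then shows that the output carries proportionally more about the whole input.

### 1.3 Related work

The two theorems are due to Cesaretti [6], and we know of no other proofs. From that paper we also take the restriction to a Hamming cube, the diameter step in Lemma 9, and the idea of releasing very large balls. Lemma 3 is a local form of its transfer lemma. We use none of its results without proof.

Packing arguments for privacy are standard [13], as is approximate reconstruction [8]. Probing coordinates one at a time is familiar from lower bounds for $\ell_\infty$ in communication complexity [2] and near-neighbour search [15], where the threshold $c=3$ also appears. Goswami et al. [11] use encoding arguments to bound the space of filters.

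Our bit-by-bit coupling is in the style of Marton [18]. Majority prediction, and describing a string by a predictor's mistakes, come from online learning [17, 3]; a related factor $\frac12$ appears in [10]. Truncating a distribution to remove $\delta$, and bounding mutual information by privacy loss, are known devices [9, 19]. Randomly placed balls are used for hashing in [1], and enclosing the intersection of two balls in a smaller ball is folklore.

### 1.4 Limitations

As in [6], the $\ell_\infty$ lower bound needs $c<3$, and the upper bounds store at most one point. We do not reprove the space bounds of [6]. Nor do we recover the exact constant in its cube lemma, which the $\ell_2$ theorem does not need.

## 2 Model and the packing lemma

Unless stated otherwise, the universe is $\mathbb Z_N^d$ with the toroidal $\ell_\infty$ or $\ell_2$ metric. A *mechanism* receives a set $S$ and releases data, including any public randomness, from which queries are answered. It is *$(c,r,\alpha)$-correct* if each fixed near query is rejected with probability at most $\alpha$, and each fixed far query is accepted with probability at most $\alpha$. It is *$(\varepsilon,\delta)$-DP* if, for inputs $S,S'$ that differ by adding or removing a point, every event $E$ satisfies $\Pr_S[E]\le e^\varepsilon\Pr_{S'}[E]+\delta$. *Pure DP* means $\delta=0$.

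Drawing the coins of the query algorithm once turns the release into a random set $A$ of accepted points, with the same guarantees. Let $P_x$ and $Q$ be the laws of $A$ on inputs $\{x\}$ and $\emptyset$. Then for all points $x,q$ and all events $E$,
$$P_x(E)\le e^\varepsilon Q(E)+\delta,\qquad Q(q\in A)\le\alpha. \tag{1}$$
Our lower bounds use only these inputs, so they apply whatever the maximum size of $S$. **All lower bounds concern an arbitrary $(\varepsilon,\delta)$-DP, $(c,r,\alpha)$-correct mechanism with $\delta\le\frac14$.**

▶ **Lemma 3** (Packing). *Let $\mathcal X$ be a finite nonempty set of points, and let $(E_x)_{x\in\mathcal X}$ be events with $P_x(E_x)\ge\frac58$. If the expected number of these events that occur under $Q$ is at most $\omega\alpha|\mathcal X|$, then $\varepsilon\ge\ln\frac1\alpha+\ln\frac1\omega-1$.*

**Proof.** By (1), $e^\varepsilon Q(E_x)\ge\frac38>\frac1e$. Sum over $x\in\mathcal X$. ◀

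## 3 $\ell_\infty$: reconstruction from the axes

Let $r\ge1$ be an integer, so that $r+s$ is the least integer above $cr$. Fix integers $L$ and $N$ with
$$1\le L\le 2r/s,\qquad N\ge 2r+(L+1)s. \tag{2}$$
Such an $L$ exists exactly when $c<3$.

### 3.1 Axis tests

With $e_j$ the $j$-th unit vector, define inputs and queries
$$x_u=su-r\mathbf 1\quad(u\in\{0,\dots,L\}^d),\qquad q_{j,i}=is\,e_j\quad(1\le j\le d,\ 1\le i\le L).$$

▶ **Lemma 4.** *The origin is near every $x_u$. The query $q_{j,i}$ is near $x_u$ if $i\le u_j$, and far from $x_u$ if $i>u_j$.*

**Proof.** Every coordinate of $x_u$ lies in $[-r,r]$. This proves the first claim and deals with all coordinates of $q_{j,i}-x_u$ except the $j$-th. That coordinate is $r+(i-u_j)s$. By (2), it lies in $[-r,r]$ if $i\le u_j$, and in $[r+s,\,N-r-s]$ otherwise. ◀

### 3.2 The lower bound

▶ **Theorem 5.** *If (2) holds and $\alpha\le\frac18$, then on $(\mathbb Z_N^d,\ell_\infty)$*
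$$\varepsilon\ \ge\ \ln\frac1\alpha+d\Big(\ln(L+1)-5L\alpha\ln\frac1\alpha\Big)-1. \tag{3}$$

**Proof.** Given $A$, let $\hat u_j\in\{0,\dots,L\}$ be the number of accepted queries among $q_{j,1},\dots,q_{j,L}$. Let $\Delta(u,\hat u)$ be the number of coordinates where $u$ and $\hat u$ differ. Put $t=4L\alpha d$ and
$$E_u=\{0\in A\ \text{ and }\ \Delta(u,\hat u)\le t\}.$$

*Input $\{x_u\}$.* By Lemma 4, $\hat u_j=u_j$ unless one of $L$ fixed queries is answered wrongly. Hence $\mathbb E\,\Delta(u,\hat u)\le L\alpha d$. Markov's inequality gives $P_{x_u}(E_u)\ge1-\alpha-\frac14\ge\frac58$.

*Input $\emptyset$.* For any $\hat u$, the number of $u$ with $\Delta(u,\hat u)\le t$ is at most
$$\sum_u\alpha^{\Delta(u,\hat u)-t}=\alpha^{-t}(1+L\alpha)^d\le\alpha^{-t}e^{L\alpha d}\le\alpha^{-5L\alpha d}=:V.$$
No $E_u$ occurs unless $0\in A$, which has probability at most $\alpha$. So the expected number that occur is at most $\alpha V$.

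Lemma 3 with $\omega=V/(L+1)^d$ gives (3). ◀

### 3.3 The $\ell_\infty$ theorem

The following mechanism supplies the upper bounds in both norms. Let $B(z,\rho)$ denote an open ball in the norm $|\cdot|$ under consideration.

▶ **Proposition 6** (Random balls). *Let $0<\rho\le\sigma$, $0\le\eta<\alpha$ and $N\ge2(\rho+\sigma)$. Suppose that, for $o$ uniform in $B(0,\rho)\subset\mathbb R^d$ and every $v\in\mathbb Z^d$,*
$$\Pr[|o-v|\ge\sigma]\le\eta\ \text{ if }|v|\le r,\qquad \Pr[|o-v|<\sigma]\le\eta\ \text{ if }|v|>cr.$$
*Then there is a pure-DP, $(c,r,\alpha)$-correct mechanism for sets of size at most one with*
$$\varepsilon\le\ln\frac1{\alpha-\eta}+d\ln\frac\sigma\rho .$$

**Proof.** Put $a=\alpha-\eta$ and $\mu=a(\rho/\sigma)^d\le a$. On input $\emptyset$, draw centres from a Poisson process on $(\mathbb R/N\mathbb Z)^d$ of intensity $a/\operatorname{vol}B(0,\sigma)$. On input $\{x\}$, do the same with probability $a$. Otherwise condition the process on the event $H$ that $B(x,\rho)$ contains a centre. In all cases, accept the lattice points at distance less than $\sigma$ from a centre.

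*Privacy.* We have $\Pr[H]=1-e^{-\mu}\ge\frac\mu{1+\mu}$. The likelihood ratio of $\{x\}$ to $\emptyset$ is $a+(1-a)\mathbf 1_H/\Pr[H]$. It lies between $a\ge\mu$ and $1+\frac{1-a}\mu\le\frac1\mu$, so $\varepsilon\le\ln\frac1\mu$.

*Correctness.* Without conditioning, a query is covered by $a$ balls in expectation. Conditioning changes the process only in $B(x,\rho)$. There it produces at least one, and on average $\mu/\Pr[H]\le\mu+1$, independent uniform centres. Thus it adds at most one uniform centre in expectation.

Since $N\ge2(\rho+\sigma)$, balls with these centres can reach at most one lift of a query to $\mathbb Z^d$, so the hypothesis applies. Given $H$, a near query is rejected with probability at most $\eta$, and a far query is accepted with probability at most $a+\eta$. After mixing, both errors are at most $a+\eta=\alpha$. ◀

On input $\emptyset$, the mechanisms of [6] release a single cell or ball, and their analysis takes the probability of doing so to be $\alpha N^d$ divided by its volume. For large $N$ this number exceeds one. The Poisson process has the intended density however large $N$ is.

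▶ **Theorem 7** (Formal version of Theorem 1). *Let $1<c<3$, let $r\ge1$ be an integer, and assume (2), $\alpha\le\frac18$ and $\delta\le\frac14$. Every $(\varepsilon,\delta)$-DP, $(c,r,\alpha)$-correct mechanism on $(\mathbb Z_N^d,\ell_\infty)$ satisfies (3). For sets of size at most one, some pure-DP correct mechanism has $\varepsilon\le\ln\frac1\alpha+d\ln(1+\frac{2r}s)$. If $s\mid2r$ and (2) holds with $L=2r/s$, then*
$$d\ln\Big(1+\frac{2r}s\Big)-\frac{10r}s\,\alpha d\ln\frac1\alpha-1\ \le\ \Gamma\ \le\ d\ln\Big(1+\frac{2r}s\Big).$$

**Proof.** The lower bound is Theorem 5. For the upper bound, take $\rho=\frac s2$, $\sigma=r+\frac s2$ and $\eta=0$ in Proposition 6. Its hypothesis follows from the triangle inequality, because a far lattice vector has norm at least $r+s$. ◀

For $\alpha\le\frac1{40}$, the choice $L=1$ gives $\frac d5-1\le\Gamma\le d\ln\frac{c+1}{c-1}$, so $\Gamma=\Theta_c(d)$.

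Theorem 14 of [6] is stated for $\alpha\le\frac1{40L}$, with $20$ in place of our $5$, and for the largest $L$ with $\lceil\frac{2(s+r)}{L+2}\rceil\le\lfloor\frac{2r}L\rfloor$. Dropping the roundings gives $L\le2r/s$, so that value of $L$ is covered by Theorem 7.

▶ **Corollary 8** (Bounded box). *Let $1<c<3$, $L=\lceil\frac2{c-1}\rceil-1$ and $\alpha\le\frac18$. Then (3) holds on $([0,b]^d,\ell_\infty)$ for all real $r>0$ and $b\ge3r$.*

**Proof.** Repeat Sections 3.1 and 3.2 with the real spacing $s=2r/L$, which satisfies $r+s>cr$. All inputs and queries lie in $[-r,2r]^d$, so they can be translated into the box. ◀

## 4 $\ell_2$: prediction, erasure and saturation

We prove the two lower bounds in Sections 4.1 and 4.2, and both upper bounds in Section 4.3.

### 4.1 Hamming subcubes

Write $|x\oplus y|$ for Hamming distance.

▶ **Lemma 9.** *Let $1\le R<F\le D$ be integers and $m=\lceil(F-1-R)/2\rceil$. Given $A\subseteq\{0,1\}^D$, let $G$ be the set of $x$ such that $A$ contains every point within distance $R$ of $x$ and no point at distance $F$ or more. Then*
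$$|G|\ \le\ (m+1)\,\frac{\binom Dm}{\binom D{m+R}}\,|A|.$$

**Proof.** Assume $G\ne\emptyset$.

*Diameter.* Let $x,x'\in G$. Flip $R$ of the coordinates of $x$ that agree with $x'$, or all of them if there are fewer. The resulting point is in $A$, and its distance from $x'$ is $\min(|x\oplus x'|+R,D)$. This must be less than $F$, so $|x\oplus x'|\le2m$.

*Prediction.* For a uniform point of $G$, predict each bit from the preceding ones by choosing the likelier value, with ties going to $0$. We claim that the expected number of mistakes is at most $m$.

Generate two uniform points $X,X'$ of $G$ together, bit by bit. Let $p$ and $p'$ be the probabilities that their next bits are $1$, each given its own prefix. Draw a fresh uniform $Z\in[0,1]$, and set these bits to $\mathbf 1[Z<p]$ and $\mathbf 1[Z>1-p']$. They differ with probability
$$1-|p+p'-1|\ \ge\ \big(\tfrac12-|p-\tfrac12|\big)+\big(\tfrac12-|p'-\tfrac12|\big).$$
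The two brackets are the probabilities of a mistake on $X$ and on $X'$ at this step. Summing over the steps, twice the expected number of mistakes is at most $\mathbb E|X\oplus X'|\le2m$, as claimed. By Markov's inequality, the set $G_0$ of points of $G$ with at most $m$ mistakes has size at least $|G|/(m+1)$.

*Encoding.* Take $x\in G_0$ and flip any $R$ of its correctly predicted bits. There are at least $\binom{D-m}R$ choices, and each gives a point $y\in A$. List in increasing order the positions $i$ where $y_i$ differs from the prediction based on $x_1,\dots,x_{i-1}$. These are the mistakes and the flips, so there are at most $m+R$ of them. As a hint, record the ranks of the flips in this list.

From $y$ and the hint we recover $x$ from left to right. Indeed, $x_1,\dots,x_{i-1}$ and $y_i$ determine whether $i$ is on the list, and the hint then says whether $i$ was flipped. Hence
$$|G_0|\binom{D-m}R\le|A|\binom{m+R}R.$$
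The identity $\binom Dm\binom{D-m}R=\binom D{m+R}\binom{m+R}R$ finishes the proof. ◀

▶ **Theorem 10.** *Let $\alpha\le\frac1{100}$, $D=D_\alpha$, $r\ge r_0(c,D)$ and $N\ge2r$. On $(\mathbb Z_N^d,\ell_2)$,*
$$\varepsilon\ \ge\ \ln\frac1\alpha+g_2(c)D-O_c(\log D)-1.$$

**Proof.** Applying (1) to the event $\{x\in A\}$ gives $\varepsilon\ge\ln\frac{0.74}\alpha>\ln\frac1\alpha+\ln2-1$. This proves the claim when $D$ is bounded in terms of $c$, so assume that $D$ is large.

Let $\xi>0$ attain the maximum defining $g_2(c)$. Put $R=\lfloor\xi D\rfloor$ and $F=\lceil c^2(R+1)\rceil$. Since $c^2\xi<1$, we have $1\le R<F\le D$. For $r$ large enough, the integer $w=\lfloor r/\sqrt R\rfloor$ satisfies $w^2R\le r^2<w^2(R+1)$. On the cube $\mathcal X=\{0,w\}^D\times\{0\}^{d-D}$, points at Hamming distance at most $R$ are therefore near, and points at Hamming distance at least $F$ are far.

Let $E_x$ be the event that $x$ belongs to the set $G$ that Lemma 9 assigns to $A\cap\mathcal X$. A union bound gives $P_x(E_x)\ge1-2^D\alpha\ge\frac34$. Under $Q$ we have $\mathbb E|A\cap\mathcal X|\le\alpha|\mathcal X|$. Lemmas 3 and 9 now give
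$$\varepsilon\ \ge\ \ln\frac1\alpha+\ln\binom D{m+R}-\ln\binom Dm-\ln(m+1)-1.$$
Here $m=\frac{c^2-1}2\xi D+O_c(1)$ and $m+R=\frac{c^2+1}2\xi D+O_c(1)$. Conclude using $\ln\binom Dj=D\,\mathrm h(j/D)+O(\log D)$. ◀

### 4.2 Erasing coordinates

We use natural logarithms and two textbook facts [7].

First, if an event has probability $p$ under $P$ and at most $\theta$ under $P'$, then
$$\mathrm{KL}(P\|P')\ge p\ln\tfrac1\theta-\ln2. \tag{4}$$

Second, let $X=(X_1,\dots,X_n)$ take finitely many values, and let $T$ be an independent uniform $K$-subset of $\{1,\dots,n\}$. Han's inequality [12] states that $H(X_T\mid T)\ge\frac KnH(X)$, with equality when the $X_i$ are independent. Apply it conditionally on a further variable $A$, with $T$ independent of $(X,A)$, and subtract. For independent $X_i$ this gives
$$I(X;A)\ge\frac nK\,I(X_T;A\mid T). \tag{5}$$

▶ **Theorem 11.** *For $c>1$ and $0<\gamma<\frac2{c^2-1}$ there is a constant $C=C(c,\gamma)$ with the following property. If $\alpha\le\frac1{100}$, $N\ge4r$ and $\min(d,r^2)\ge C\ln\frac1\alpha$, then on $(\mathbb Z_N^d,\ell_2)$*
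$$\varepsilon\ \ge\ (1+\gamma)\Big(\ln\frac1\alpha-\frac32\Big)-\frac13.$$

**Proof.** Set
$$w=\Big\lceil r\sqrt{(1+1/\gamma)/d}\Big\rceil,\qquad R=\lfloor(r/w)^2\rfloor,\qquad K=\lfloor R/\gamma\rfloor,\qquad n=R+K.$$
Then $n\le d$. For $C$ large we also have $R=\Omega_\gamma(\min(d,r^2))$, $K\ge1$ and $w\le r$. Let $X$ be uniform in $\{\pm w\}^n\times\{0\}^{d-n}$. Obtain $Y$ by keeping a uniformly random $K$-set $T$ of the first $n$ coordinates and setting the other $R$ to zero. Knowing $Y$ is the same as knowing $(T,X_T)$.

*Distances.* Always $|X-Y|^2=w^2R\le r^2$. An independent copy $Y'$ of $Y$ has $|X-Y'|^2=w^2(R+4B)$, where $B\sim\mathrm{Bin}(K,\frac12)$. The mean of $R+4B$ exceeds $(1+\frac2\gamma)R-2$, whereas $(cr/w)^2<c^2(R+1)$ and $c^2<1+\frac2\gamma$. By Hoeffding's inequality [14], $Y'$ is far from $X$ except with probability $e^{-\Omega_{c,\gamma}(R)}$. This is at most $\frac\alpha2$ for $C$ large.

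*Privacy bounds information.* By (1), the measure $\min(P_x,e^\varepsilon Q)$ has mass at least $1-\delta\ge\frac34$. Normalize it to a probability measure $P'_x$. Then $P'_x\le\frac43P_x$ and $P'_x\le\frac43e^\varepsilon Q$. Draw $A$ from $P'_X$, independently of $T$ and $Y'$. Then
$$I(X;A)\le\mathbb E\,\mathrm{KL}(P'_X\|Q)\le\varepsilon+\ln\tfrac43 .$$

*Correctness forces information.* Under $P'_x$ each near or far query is answered wrongly with probability at most $\frac43\alpha$. Hence $\Pr[Y\in A]\ge1-\frac43\alpha$, while $\Pr[Y'\in A]\le\frac43\alpha+\frac\alpha2\le2\alpha$. By (4) and $\alpha\le\frac1{100}$,
$$I(Y;A)\ge\big(1-\tfrac43\alpha\big)\ln\tfrac1{2\alpha}-\ln2\ge\ln\tfrac1\alpha-\tfrac32 .$$

Finally, (5) gives $I(X;A)\ge\frac nKI(Y;A)\ge(1+\gamma)I(Y;A)$. ◀

### 4.3 Balls of any size

▶ **Lemma 12.** *Let $\rho_0=\frac{(c-1)r}2$, $\rho\ge\rho_0$ and $\sigma^2=\rho^2+cr^2$. In $\ell_2$, the two error conditions of Proposition 6 hold with $\eta=(1-\rho_0^2/\rho^2)^{d/2}$.*

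**Proof.** For every real $t$,
$$|o-tv|^2=(1-t)|o|^2+t|o-v|^2-t(1-t)|v|^2 .$$
Suppose $|o|<\rho$ and the query $v$ is answered wrongly.

If $|v|>cr$ and $|o-v|<\sigma$, take $t=\frac{c-1}{2c}$. The identity gives
$$|o-tv|^2<\rho^2+tcr^2-t(1-t)c^2r^2=\rho^2-\rho_0^2 .$$

If $|v|\le r$ and $|o-v|\ge\sigma$, take $t=-\frac{c-1}2$. It gives
$$|o-tv|^2<\rho^2+tcr^2-t(1-t)r^2=\rho^2-\rho_0^2 .$$

In each case the bad centres lie in an open ball of radius $\sqrt{\rho^2-\rho_0^2}$. Compare volumes. ◀

### 4.4 The $\ell_2$ theorem

▶ **Theorem 13** (Formal version of Theorem 2). *Let $c>1$, $\alpha\le\frac1{100}$ and $\delta\le\frac14$, and let $N$ be large enough in terms of $c,r,d,\alpha$. Every $(\varepsilon,\delta)$-DP, $(c,r,\alpha)$-correct mechanism on $(\mathbb Z_N^d,\ell_2)$ satisfies:*

1. *$\varepsilon\ge\ln\frac1\alpha+g_2(c)D_\alpha-O_c(\log D_\alpha)-1$, provided $r\ge r_0(c,D_\alpha)$;*
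2. *$\varepsilon\ge\big(1+\min(1,\frac2{c^2-1})-o(1)\big)\ln\frac1\alpha-4$ as $\min(d,r^2)/\ln\frac1\alpha\to\infty$. In this limit also $\varepsilon\ge\big(1+\frac2{c^2-1}-o(1)\big)\ln\frac1\alpha-O_c(1)$.*

*For every $d$ and $r$, and sets of size at most one, there are pure-DP correct mechanisms with*
$$\varepsilon\le\ln\frac1\alpha+d\ln\frac{c+1}{c-1}\qquad\text{and with}\qquad\varepsilon\le\ln\frac1\alpha+\frac{4c}{(c-1)^2}\ln\frac4\alpha+\ln\frac43 .$$
*Thus $\Gamma=\Theta_c(\min(d,\ln\frac1\alpha))$ when $r\ge r_0(c,D_\alpha)$ and $D_\alpha$ exceeds a constant depending on $c$.*

**Proof.** Part 1 is Theorem 10. Part 2 follows from Theorem 11 by letting $\gamma$ increase to $\min(1,\frac2{c^2-1})$ or to $\frac2{c^2-1}$. In the first case the additive constant is at most $\frac{10}3$.

For the upper bounds, combine Proposition 6 with Lemma 12. Write $z=\rho_0^2/\rho^2\in(0,1]$ and $\kappa=\frac{4c}{(c-1)^2}$. Then
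$$\eta=(1-z)^{d/2},\qquad d\ln\frac\sigma\rho=\frac d2\ln(1+\kappa z).$$
The choice $z=1$ gives $\eta=0$ and $\sigma/\rho=\frac{c+1}{c-1}$. The choice $z=\min(1,\frac2d\ln\frac4\alpha)$ gives $\eta\le\frac\alpha4$ and $d\ln\frac\sigma\rho\le\kappa\ln\frac4\alpha$. The last assertion follows from these two bounds and part 1. ◀

This implies Theorem 26 of [6]. The hypothesis $r^2\ge2d\ln\frac{4d}\alpha$ made there gives $\min(d,r^2)=d$. Also, $\kappa\ln\frac4\alpha+\ln\frac43$ is smaller than the term $\kappa(\ln\frac2\alpha+1)+0.46$ stated there.

## 5 Discussion

**Packing in the presence of dust.** A packing argument usually needs disjoint events, which per-query correctness does not supply. The events in Theorem 5 do overlap, but at most $\alpha^{-5L\alpha d}$ of them occur at once. This multiplicity accounts for the whole $\tilde O(\alpha d)$ loss. It is also why no comparison between overlapping boxes is needed.

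**The $2\ln(1/\alpha)$ barrier.** Neither $\ell_2$ technique of [6] goes beyond $\varepsilon\approx2\ln\frac1\alpha$. For $c<\sqrt3$, Theorem 11 allows $\gamma>1$ and passes this barrier when $\alpha$ is small and $\min(d,r^2)\gg\ln\frac1\alpha$.

**Open problems.** In high-dimensional $\ell_2$, our bounds place the leading coefficient of $\ln\frac1\alpha$ in $\Gamma$ between $\frac2{c^2-1}$ and $\frac{4c}{(c-1)^2}$. Its true value remains unknown. In $\ell_\infty$, the per-dimension constants $\ln(\lfloor2r/s\rfloor+1)$ and $\ln(1+2r/s)$ still differ when $s\nmid2r$.
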